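# One Binary Search of Polynomial Precision Learns a Deep Softplus Classifier with Large Integer Weights and Generic Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of neural network classifiers from membership queries. The learner sees labels only, and starts from one positive and one negative example, both off the decision boundary. The targets are feedforward softplus networks with arbitrary, unknown wiring. Their weights are integers, of absolute value at least 12 except on skip connections. The exponentials of their biases are rational and satisfy an irreducibility condition, which holds with high probability after a small random perturbation.

We show that a single binary search between the two examples reveals the whole network, up to a sign symmetry that preserves its function. The running time and the precision of the queries are polynomial in the dimension, the bit complexity and the path norm of the weights. This gives polynomial time for polynomial size and weights at any constant depth.

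High precision is necessary. For every polynomial $p$, there are constant-depth networks in this class that our algorithm learns in polynomial time, but that require exponentially many queries of precision $p$. If pseudorandom functions exist in $\mathsf{TC}^0$, precision $p$ does not even allow efficient weak prediction.

## 1 Introduction

### 1.1 The Main Result

Goldberg and Kwek [GK00] proposed treating the precision of query points as a resource. They learned a convex polytope by locating boundary points with binary search and then recognizing their coordinates as rational numbers. They linked this to the view that the weights of a neural network matter more than its size. Here we show that the same resource suffices to learn a class of deep networks rich enough to compute pseudorandom functions.

A *softplus network* is a directed acyclic graph with $d$ inputs and $s$ other nodes. One of these is the output $o$, and the rest are hidden units. Every non-input node has an incoming edge, and every hidden unit has a path to $o$. Each edge $u\to v$ carries a nonzero integer weight $w_{vu}$. On an instance $x\in\mathbf R^d$ the network computes

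$$y_i=x_i,\qquad z_v=b_v+\sum_u w_{vu}y_u,\qquad y_v=\mathrm{sp}(z_v):=\ln(1+e^{z_v}).$$

The instance is positive if $z_o(x)\ge0$. A membership query (MQ) returns this label.

A rational has *bit complexity* $m$ if its numerator and denominator are at most $2^m$ in absolute value. We assume that every $B_v=e^{b_v}$ is a rational of bit complexity $m$. The *precision* of a query is the bit complexity of its coordinates.

The *path norm* [NTS15] is $\Lambda=\Lambda_o$, where $\Lambda_i=1$ for inputs and $\Lambda_v=\sum_u|w_{vu}|\Lambda_u$ otherwise. The function $z_o$ is $\Lambda$-Lipschitz in the maximum norm.

An edge $u\to v$ is a *skip connection* if some longer path also leads from $u$ to $v$. Otherwise it is *direct*. The network is *steep* if every direct edge has $|w_{vu}|\ge12$. We also need the network to be *regular*. This is an irreducibility condition, defined in Section 2.

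The learner knows upper bounds on $\Lambda$ and $m$. It receives an integer $\beta\ge1$ and a *starting pair* $x^-,x^+$ with

$$z_o(x^-)\le-2^{-\beta},\qquad z_o(x^+)\ge2^{-\beta}.$$

The coordinates of these two points have absolute value and bit complexity at most $\beta$.

Our main result (Theorem 8) is that every steep regular network can be learned exactly from MQs in randomized time polynomial in $d,\Lambda,m$ and $\beta$. The hypothesis is a softplus network with the same number of units, and it computes the same real function $z_o$ on all of $\mathbf R^d$. There is no condition on widths or ranks. The path norm is polynomial for constant depth with polynomial size and weights. It is also polynomial for logarithmic depth with bounded fan-in and weights.

For any weights, regularity holds with high probability once the low-order bits of the $B_v$ are randomized. Under a simple condition on the weights, logarithmically many random bits per bias suffice (Lemma 5). Steepness is used only through an inequality between degrees. That inequality also holds for most layered networks of at least logarithmic width with weights in $\{\pm1,\dots,\pm W\}$, for any $W\ge36$ (Lemma 3).

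The idea is as follows. After exponentiation, each node computes a rational function. A boundary point on a suitable curve is therefore an algebraic number, and enough of its digits determine its minimal polynomial. That polynomial is a difference of two polynomials with heavily repeated factors, and a differential equation separates the two terms. Their irreducible factors correspond to inputs and hidden units. The factor of a hidden unit again has two such terms, so the process continues down to the inputs without further queries.

### 1.2 Earlier Work on Learning Networks with Queries

#### 1.2.1 Deep Networks Are Hard to Learn in General

A class containing pseudorandom functions cannot be learned efficiently from Boolean MQs [Val84]. Under standard assumptions such functions have constant-depth threshold circuits [NR04]. Chen, Gollakota, Klivans and Meka [CGKM22] extended this hardness to constant-depth ReLU networks with real queries.

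#### 1.2.2 Learning from Real-Valued Outputs

Fefferman [Fef94] proved that a generic deep tanh network is determined by its output function, but gave no efficient algorithm. Fiedler et al. [FFKR23] gave a recovery method for deep smooth networks, parts of which are validated only by experiment.

Chen, Klivans and Meka [CKM21] learn one-hidden-layer ReLU networks under the Gaussian distribution. Daniely and Granot [DG23] exactly recover ReLU networks with two hidden layers, under general position assumptions and with the first layer no wider than the input. Tang et al. [TCDF26] treat input-convex polynomial networks. All these learners observe the numerical output.

#### 1.2.3 Learning from Labels

Baum [Bau91] and Kwek and Pitt [KP98] learn intersections of halfspaces from examples and MQs. Goldberg and Kwek [GK00] need only one example, but must enumerate the vertices of the target.

Carlini et al. [CCH+25] extended the cryptanalytic extraction of deep ReLU networks [CJM20] to labels. Their attack rests on heuristic assumptions, and Ito, Miura and Todo [IMT25] found that meeting one of them can take a number of queries exponential in the depth. We know of no published proof that a class of smooth networks of arbitrary constant depth and width can be learned exactly from labels in polynomial time.

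#### 1.2.4 Sources of Our Techniques

The passage to rational functions is the smooth counterpart of the tropical description of ReLU networks [ZNL18]. It appears for log-sum-exp networks in [CGP20]. Recovering an algebraic number from its digits is due to Kannan, Lenstra and Lovász [KLL88]. Lattice reduction was applied to learning a single neuron from very accurate data in [SZB21].

Lemma 4 adapts the differential equations used to reconstruct sums of affine powers [GKP17], together with the Wronskian argument behind the Mason–Stothers theorem. We treat the signs of the units as in [DG23].

### 1.3 How Much Precision Is Needed

Goldberg and Kwek asked what can be learned when the oracle has only limited extra precision. For our class, the precision needed is a polynomial in the magnitude of the weights, and a polynomial in their logarithm is not enough. In Section 4 we construct, for every polynomial $p=p(d)$, steep regular networks of path norm $p\,d^{O(1)}$ on which queries of precision $p$ are no more useful than Boolean queries. For every $\gamma>0$, precision $\Lambda^{1-\gamma}$ is thus insufficient in general, whereas Theorem 8 succeeds with polynomial precision.

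The networks that defeat the low-precision learner are among those that the high-precision learner identifies exactly. Our results concern an exact oracle, and do not give an attack on floating-point implementations.

## 2 Lemmas for the Main Result

We introduce $2d$ variables $U=(U_1,\dots,U_d,U'_1,\dots,U'_d)$ and put $x_i=\ln(U_i/U'_i)$. The quantities $Y_v=e^{y_v}$ and $Z_v=e^{z_v}$ satisfy

$$Y_i=U_i/U'_i,\qquad Z_v=B_v\prod_uY_u^{w_{vu}},\qquad Y_v=1+Z_v .$$

Hence $Z_v=P_v/Q_v$, where $P_v$ and $Q_v$ are coprime in $\mathbf Z[U]$ and homogeneous of a common degree $\delta_v$. Define

$$g_v=Q_v+P_v\ \text{ for hidden }v,\qquad g_o=Q_o-P_o .$$

The network is *regular* if every $g_v$ is irreducible over $\mathbf Q$ and no two of the polynomials $g_v,U_i,U'_i$ are proportional. We then call these polynomials *primes*. A non-input node $v$ *owns* $g_v$, and input $i$ owns $U_i$ and $U'_i$. We also write $g_i=U_i$.

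Let $e_u$ be the total degree of the primes owned by $u$. Thus $e_u=2$ for an input and $e_u=\delta_u$ otherwise. Let $\rho_v$ be the sum of $e_u$ over the proper ancestors $u$ of $v$.

We use three known results. Throughout, $c$ denotes a sufficiently large absolute constant.

**Fact A** [LLL82, KLL88]. Polynomials in $\mathbf Q[t]$ can be factored in polynomial time. Suppose $\alpha\in\mathbf C$ has a minimal polynomial in $\mathbf Z[t]$ of degree at most $n$, with coefficients at most $H$ in absolute value. That polynomial can be computed in polynomial time from $n$, $H$ and a rational within $2^{-c(n^2+n\log H)}$ of $\alpha$.

**Fact B** [Kal95, KSS15]. Let $f\in\mathbf Q[t,A_1,\dots,A_n]$ be irreducible of total degree $\delta$, with a nonzero coefficient on $t^\delta$. Let $\alpha,\alpha'$ be independent and uniform in $\{1,\dots,N\}^n$. Then $f(t,\alpha T+\alpha')$ is irreducible in $\mathbf Q[t,T]$ except with probability at most $(2\delta)^c/N$.

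**Fact C** [PS22, Theorem 1.1]. Let $F\in\mathbf Z[T,t]$ be irreducible over $\mathbf Q$ and of positive degree in $t$. Suppose its total degree is at most $\delta$ and its coefficients are at most $H$ in absolute value. Then $F(T_0,t)$ is reducible over $\mathbf Q$ for at most $(2^\delta(1+\log H))^c\sqrt N$ integers $T_0\in[1,N]$.

**Lemma 1** *For every non-input node $v$ we have $\delta_v\le\Lambda$. The sums of the absolute values of the coefficients of $P_v$, $Q_v$ and $g_v$ are at most $2^{\mathrm{poly}(d,s,\Lambda,m)}$.*

**Proof:** Expand the recursion without cancelling common factors. This writes $Z_v$ and $Y_v$ as quotients of forms of degree $\Lambda_v$ with nonnegative integer coefficients. Let $h_v$ be the logarithm to base 2 of the largest of their coefficient sums. Then $h_i=0$ and $h_v\le m+1+\sum_u|w_{vu}|h_u$. Induction on depth gives $h_v\le(m+1)s\Lambda$. By Mahler's inequalities [Mah62], passing to a factor in $\mathbf Z[U]$ multiplies the coefficient sum by at most $2^{2d\Lambda}$. □

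For a prime $\pi$, write $\mathrm{ord}_\pi f$ for its exponent in the rational function $f$.

**Lemma 2** *In a regular network the following hold.*

1. *Every irreducible factor of $P_vQ_v$ is, up to a scalar, a prime owned by a proper ancestor of $v$.*
2. *If $u\to v$ is direct, each prime owned by $u$ has exponent $\pm w_{vu}$ in $Z_v$.*
3. *The matrix $(\mathrm{ord}_{g_a}Y_u)$, indexed by the inputs and hidden units in topological order, is triangular with unit diagonal.*
4. *The exponents, and hence the numbers $\delta_v$ and $\rho_v$, depend only on the weights.*

**Proof:** For hidden $u$ we have $Y_u=g_u/Q_u$. By induction, $Y_u$ therefore consists of the primes owned by $u$, with exponents $\pm1$, and of primes owned by proper ancestors of $u$. This gives statements 1 and 3.

If $u\to v$ is direct, then $u$ is not an ancestor of another in-neighbor of $v$. Its primes enter $Z_v$ only through $Y_u^{w_{vu}}$, which gives statement 2.

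Finally, $\mathrm{ord}_\pi Z_v=\sum_uw_{vu}\,\mathrm{ord}_\pi Y_u$, and $\mathrm{ord}_\pi Y_v=\min(0,\mathrm{ord}_\pi Z_v)$ for $\pi\ne g_v$. These recursions do not involve the biases. □

The assertions about $Z_v$ use regularity only at the proper ancestors of $v$. In particular, regularity there implies $\delta_v\ge1$.

The next lemma shows that the factors of $Z_v$ are heavily repeated.

**Lemma 3** *Every steep regular network satisfies*

$$\delta_v\ge5\rho_v\quad\text{for all non-input nodes }v.\tag{1}$$

*Suppose instead that the network is layered and fully connected, with at least $n$ nodes in the input layer and in each hidden layer. Let its weights be independent and uniform in $\{\pm1,\dots,\pm W\}$, where $W\ge36$. Then with probability at least $1-se^{-n/108}$, inequality (1) holds for every regular choice of biases.*

**Proof:** Let $I$ be the set of direct in-neighbors of $v$. Counting zeros and poles with Lemma 2 gives

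$$2\delta_v\ge\sum_{u\in I}|w_{vu}|e_u.\tag{2}$$

Every edge of a longest path between two nodes is direct. So each proper ancestor of $v$ is in $I$ or is a proper ancestor of a member of $I$. In a steep network we may assume inductively that $\rho_u\le e_u/5$ for $u\in I$, which is trivial for inputs. Then

$$5\rho_v\le5\sum_{u\in I}(e_u+\rho_u)\le6\sum_{u\in I}e_u\le\delta_v .$$

In the layered case all edges are direct. Let $E_j$ be the sum of $e_u$ over layer $j$. Suppose these summands are within a factor 6 of one another, as they are in the input layer. Then $\sum e_u^2\le6E_j^2/n$. For $v$ in layer $j+1$, Hoeffding's inequality gives

$$\Pr\Big[\sum_u|w_{vu}|e_u<WE_j/3\Big]\le\exp\Big(-\frac{E_j^2}{18\sum e_u^2}\Big)\le e^{-n/108}.$$

Outside these events, (2) and the product formula for $Z_v$ give $WE_j/6\le\delta_v\le WE_j$. So the supposition passes to layer $j+1$, and $E_{j+1}\ge6E_j$. It follows that $\rho_v\le\frac65E_j$, and hence $\delta_v\ge6E_j\ge5\rho_v$. □

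Inequality (1) at the output implies $s\le\Lambda$, so the size need not appear in our time bounds. The following lemma is the central step of the algorithm.

**Lemma 4** *Let $P,Q\in\mathbf Q[t]$ be coprime, and suppose $P$, $Q$ and $P+Q$ all have degree $n\ge1$. Suppose $PQ$ has $r\le n/5$ distinct complex roots. Given any nonzero rational multiple $G$ of $P+Q$, we can compute the unordered pair $\{P/Q,\ Q/P\}$ in polynomial time.*

**Proof:** Let $R$ be the monic squarefree part of $PQ$. For $f\in\{P,Q\}$ put

$$A_f=Rf'/f,\qquad C_f=R^2f''/f=A_f^2+A_f'R-A_fR'.$$

These are polynomials of degrees at most $r-1$ and $2r-2$. Since $P/Q$ is not constant, $A_P\ne A_Q$.

Let $(c_0,c_1,c_2)$ be the cross product of $(1,A_P,C_P)$ and $(1,A_Q,C_Q)$. The operator

$$f\mapsto c_0f+c_1Rf'+c_2R^2f''$$

annihilates $P$ and $Q$. It is nonzero because $c_2=A_Q-A_P$, and its coefficients have degree at most $3r-1$.

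The algorithm solves linear systems for $k=0,1,\dots$ until it finds a nonzero operator $\mathcal Lf=a_0f+a_1f'+a_2f''$ with all $\deg a_j\le k$ and $\mathcal LG=0$. It stops with $k\le3r-1$. Put $S_f=a_0R^2+a_1RA_f+a_2C_f$. Then

$$0=R^2\mathcal L(P+Q)=PS_P+QS_Q,\qquad \deg S_P\le k+2r<n .$$

By coprimality, $Q$ divides $S_P$. Hence $S_P=0$, and then $S_Q=0$. So $\mathcal L$ annihilates $P$ and $Q$ separately. Its kernel has dimension at most two, and therefore equals $V=\mathrm{span}(P,Q)$. We compute a basis $f_1,f_2$ of $V$ by solving $\mathcal Lf=0$ in degree at most $n$.

It remains to find $P$ and $Q$ inside $V$. The Wronskian $\Omega=f_1f_2'-f_1'f_2$ is a nonzero scalar multiple of

$$PQ'-P'Q=(PQ/R)(A_Q-A_P).$$

For every nonzero $f\in V$, the polynomial $\gcd(f,f')$ divides $\Omega$. If $f$ is proportional to neither $P$ nor $Q$, then $f$ is coprime to $PQ$. In that case $\gcd(f,f')$ divides $A_Q-A_P$ and has degree less than $n/5$. For $f=P$ or $f=Q$, its degree is at least $n-r\ge4n/5$.

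We factor $\Omega$. For each irreducible factor, we find the nonzero member of $V$ that it divides, if there is one. This member is unique up to a scalar. Both $P$ and $Q$ have repeated factors, so both occur among these candidates, and the degree of $\gcd(f,f')$ identifies them. Finally we write $G$ as a linear combination of the two. The ratio of its terms is $P/Q$ or $Q/P$. □

We next show that regularity is typical. Say that the biases are *$N$-perturbed* if $B_v=k_v/k'_v$, where the denominators are fixed and the numerators are independent. Each $k_v$ is uniform on a block of at least $N$ consecutive positive integers, and all these integers are at most $2^m$. Taking large denominators makes the perturbation as small as we please.

Let $w_v$ be the vector of weights entering $v$, indexed by all nodes, and let $\mathbf 1_u$ be the unit vector of node $u$. Call the weights *reduced* if, for each non-input $v$, the entries of $w_v$ have greatest common divisor 1 and $w_v\notin\mathrm{span}(w_u,\mathbf 1_u)$ for every hidden $u\ne v$.

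Consider a fully connected layered network whose input and hidden layers have at least two nodes each. Given the first condition, the second says only that no two units of a layer have equal or opposite weight vectors. The random weights of Lemma 3 are thus reduced with probability $1-s^22^{-\Omega(n)}$.

**Lemma 5** *A network with $N$-perturbed biases is regular with probability at least $1-\varepsilon$ in each of the following cases.*

1. *The weights are arbitrary and $\log N\ge c(\Lambda+\log(2dsm/\varepsilon))$.*
2. *The weights are reduced and $\log N\ge c\log(2ds\Lambda/\varepsilon)$.*

**Proof:** The second case is proved in Appendix A. For the first, expose the biases in topological order, and suppose regularity holds before $v$. Then $Z_v=B_vP/Q$, where $P,Q$ are coprime forms of degree $\delta_v\ge1$ that do not depend on $B_v$.

Choose an integer line $U=a+tq$ on which $P$ and $Q$ keep their degree and stay coprime. This requires only that a certain nonzero polynomial in $(a,q)$ of degree $O(\Lambda^2)$ not vanish. So the entries of $a$ and $q$ can be taken to be $O(\Lambda^2)$.

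Write $k_v=k_0+T$, with $T$ uniform in $\{1,\dots,N'\}$ for some $N'\ge N$. On this line, $g_v$ is proportional to

$$F(T,t)=k'_vQ(a+tq)\pm(k_0+T)P(a+tq).$$

This polynomial is linear in $T$ with coprime coefficients, so it is irreducible. If its specialization is irreducible of degree $\delta_v$, then $g_v$ is irreducible. At most one value of $T$ lowers the degree. For each earlier prime, at most one value makes $g_v$ proportional to it.

By Fact C and Lemma 1, the probability of failure at $v$ is at most $2^{O(\Lambda)}\mathrm{poly}(d,s,m)/\sqrt N$. Now sum over $v$. □

The last two lemmas describe the learner's only use of the oracle. For a line $U=a+tq$, let $\bar f(t)=f(a+tq)$, and let $x(t)$ be the corresponding instance. Call the line *faithful* if the primes restrict to pairwise non-proportional irreducible polynomials of unchanged degree.

**Lemma 6** *Let the target be regular with $s\le\Lambda$. From the starting pair, the learner can choose in time $\mathrm{poly}(d,\Lambda,m,\beta,\log(1/\varepsilon))$ a rational line that is faithful with probability at least $1-\varepsilon$. For $0\le t\le1$, its coordinates lie in $[e^{-\beta}/2,\,2e^\beta]$. Moreover, $z_o(x(0))<0<z_o(x(1))$.*

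**Proof:** Put $\eta=2^{-3\beta}/(32\Lambda)$. Compute rational vectors $a^\pm$ within $\eta$, in each coordinate, of the points $(e^{x_1^\pm},\dots,e^{x_d^\pm},1,\dots,1)$. Draw $\xi,\alpha,\alpha'$ uniformly from $\{1,\dots,N_1\}^{2d}$ and $T$ uniformly from $\{1,\dots,N_2\}$. Set

$$q=a^+-a^-+\frac{\eta\,\xi}{N_1},\qquad a=a^-+\frac{\eta\,(\alpha T+\alpha')}{2N_1N_2}.$$

The endpoints $a$ and $a+q$ are within $3\eta$ of the two points above, which gives the bound on the coordinates. Also, $x(0)$ and $x(1)$ are within $12\eta e^\beta<2^{-\beta}/\Lambda$ of $x^-$ and $x^+$. The Lipschitz bound gives the signs.

We check faithfulness one random choice at a time. By the Schwartz–Zippel lemma, a prime $g$ has $g(q)\ne0$ except with probability $\Lambda/N_1$. It then keeps its degree. Given $q$, the polynomial

$$g\big(a^-+\eta A/(2N_1N_2)+tq\big)\in\mathbf Q[t,A]$$

is irreducible, because it comes from $g$ by an invertible affine change of the variables $(t,U)$. Fact B applies to the substitution $A=\alpha T+\alpha'$. Fact C then applies to the choice of $T$. After clearing denominators, the logarithm of its coefficient bound is polynomial in $d,\Lambda,m,\beta$ and $\log(N_1N_2)$.

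For distinct primes $g$ and $h$, the polynomial $g(U)/g(q)-h(U)/h(q)$ is nonzero. By the randomness of $\alpha'$, it vanishes at $a$ with probability at most $\Lambda/N_1$. When it does not vanish, $\bar g$ and $\bar h$ are not proportional.

There are at most $\Lambda+2d$ primes. It therefore suffices to take $N_1=\mathrm{poly}(d,\Lambda)/\varepsilon$ and $\log N_2$ a large enough polynomial. □

**Lemma 7** *Suppose the line of Lemma 6 is faithful. One binary search, with polynomially many MQs of polynomial precision, yields a nonzero rational multiple of $\bar g_o$ in polynomial time.*

**Proof:** Let $\varphi(t)=z_o(x(t))$. By the bounds in Lemma 6, this function is $8e^{2\beta}\Lambda$-Lipschitz on $[0,1]$.

Start with $[t_0,t_1]=[0,1]$ and bisect $k$ times. At a midpoint $t$, query a dyadic point within $2^{-k}$ of $x(t)$. Replace $t_1$ by $t$ if the label is positive, and replace $t_0$ otherwise. The precision used is $k+O(\log 2\beta)$.

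Throughout the search, $\varphi(t_0)\le\Lambda2^{-k}$ and $\varphi(t_1)\ge-\Lambda2^{-k}$. At the end, therefore,

$$|\varphi(t_0)|\le9e^{2\beta}\Lambda2^{-k}.$$

On $[0,1]$ we have $\bar g_o=\bar Q_o\cdot(1-e^\varphi)$. By Lemmas 1 and 6, the coefficients of $\bar g_o$ and $\bar Q_o$ have polynomial bit complexity. Dividing by the leading coefficient of $\bar g_o$ gives

$$\prod_{\bar g_o(\alpha)=0}|t_0-\alpha|\le2^{h-k},$$

where $h$ is polynomially bounded and independent of $k$. For $k>h$, some complex root $\alpha$ lies within $2^{(h-k)/\Lambda}$ of $t_0$. A polynomial value of $k$ meets the requirement of Fact A. Since $\bar g_o$ is irreducible, it is proportional to the minimal polynomial of $\alpha$. □

## 3 Learning Softplus Networks with Membership Queries

Figure 1 combines the lemmas. The procedure *split* is the algorithm of Lemma 4.

```
LearnNetwork
1.  choose a line U = a + tq                               (Lemma 6)
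2.  find the output polynomial G by binary search          (Lemma 7)
3.  let Z[o] be the function with -Z[o] in split(G) and Z[o](0) < 1
4.  for each input i, set Y[i] = U_i(t)/U'_i(t) and mark both factors
5.  while a stored Z[v] has an unmarked irreducible factor g
6.      mark g and create a hidden unit u
7.      let Z[u] be either member of split(g), and set Y[u] = 1 + Z[u]
8.  end while
9.  for each stored Z[v]
10.     solve Z[v] = B * product over u of Y[u]^w[u] for B and the w[u]
11.     give v the bias ln B and the incoming weights w[u]
```

Figure 1: Learning a softplus network from a starting pair. Factors are taken from numerators and denominators, and are compared up to scalars.

Suppose the target is regular and satisfies (1), and the line is faithful. Then $\bar P_v$ and $\bar Q_v$ are coprime, and they and $\bar g_v$ have degree $\delta_v$. Their product has at most $\rho_v\le\delta_v/5$ distinct roots. So Lemma 4 applies at every non-input node.

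At the output, *split* returns $\{-\bar Z_o,-1/\bar Z_o\}$. Since $0<\bar Z_o(0)<1$, line 3 stores $\bar Z_o$.

By Lemma 2 and induction, each factor chosen in line 5 is proportional to $\bar g_u$ for a hidden unit $u$ of the target. Line 7 then stores $\bar Z_u^{\sigma_u}$ for an unknown sign $\sigma_u\in\{\pm1\}$. Every hidden unit is found in this way. Indeed, a longest path from $u$ to $o$ consists of direct edges, and for each such edge the prime of the tail occurs in the function $Z$ of the head. Thus the loop runs exactly once for each hidden unit.

We next show that the unknown signs do no harm. Put $\sigma_o=1$, $\hat z_v=\sigma_vz_v$, $\hat y_i=x_i$ and $\hat y_u=\mathrm{sp}(\hat z_u)$. Since $\mathrm{sp}(z)=z+\mathrm{sp}(-z)$, each $y_u$ equals either $\hat y_u$ or $\hat y_u+z_u$. Substituting in topological order gives identities

$$\hat z_v=\ln\hat B_v+\sum_u\hat w_{vu}\hat y_u\qquad\text{on all of }\mathbf R^d.\tag{3}$$

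The sum is over proper ancestors of $v$. The number $\hat B_v$ is a positive rational, and the $\hat w_{vu}$ are integers of absolute value at most $\Lambda$. These identities define a softplus network whose output is exactly $z_o$.

Exponentiating (3) and restricting to the line gives a solution of the equation in line 10. Comparing exponents of the restricted primes turns that equation into a linear system for the weights. By statement 3 of Lemma 2, the system has a unique solution. Thus line 10 finds the $\hat w_{vu}$, and evaluation at $t=0$ gives $\hat B_v$.

All stored functions are restrictions of the target's own functions or of simple transforms of them. By Lemmas 1 and 6, their degrees and coefficient lengths are polynomially bounded, so sizes do not grow as the loop proceeds. Each step after line 2 is linear algebra, polynomial arithmetic or factorization over $\mathbf Q$. If the line is not faithful, we stop the algorithm when the resulting time bound expires. We have proved the following.

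**Theorem 8** *Let the target be a regular softplus network that is steep, or more generally satisfies (1). Given a starting pair and bounds on $\Lambda$ and $m$, LearnNetwork outputs, with probability at least $1-\varepsilon$, a softplus network that computes $z_o$ exactly on $\mathbf R^d$. Its hidden units have the same pre-activations as those of the target, up to sign, and it may use different skip connections. All MQs belong to one binary search. Their number, their precision and the running time are polynomial in $d,\Lambda,m,\beta$ and $\log(1/\varepsilon)$.* □

As an example, take a polytope $\{x:a_j\cdot x\le c_j\text{ for all }j\}$ with integer normals. For an integer $\lambda\ge12$ and a threshold $\theta>0$, consider the convex set

$$\Big\{x:\ 12\sum_j\mathrm{sp}\big(\lambda(a_j\cdot x-c_j)\big)\le\theta\Big\},$$

which approaches the polytope as $\lambda$ grows. It is defined by a steep network of path norm $12\lambda\sum_j\|a_j\|_1$. With its biases perturbed as in Lemma 5, Theorem 8 applies to it. In contrast to [GK00], the number of vertices plays no role. The price is polynomial dependence on the magnitude of the coefficients.

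## 4 Learning with Limited Precision

We consider threshold circuits whose gates have the form $[\sum_ic_ia_i\ge\theta]$, with integer coefficients and $\sum_i|c_i|+|\theta|\le\mu$. We may assume that each gate has an input wire and a path to the output. An instance $x$ is read as the bit string $a(x)$ with $a_i=[x_i>0]$.

**Lemma 9** *Let $\Phi$ be such a circuit of depth $\ell$ on $d$ bits, and let $p\ge1$. There is a random steep network with at most $\ell+2$ hidden layers and path norm*

$$\Lambda=O\big((dp+\mu)((24\mu)^{\ell+1}+d)\big),$$

*whose bit complexity is polynomial in this bound. It agrees with $\Phi$ on $\{\pm1\}^d$, where $|z_o|\ge1$. With probability $1-O(2^{-d})$ it is regular, and an efficient simulator answers all its MQs of precision $p$ correctly. The simulator knows only $d,p,\mu,\ell$ and some biases that it samples itself. It makes at most one Boolean query to $\Phi$ per MQ.*

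**Proof:** Let $\lambda=5dp+2\mu+12$. Two units compute $\mathrm{step}(z)=\mathrm{sp}(z+\lambda)-\mathrm{sp}(z-\lambda)$. Append to $\Phi$ a final gate $[a\ge1]$ that copies its output. For inputs $i$ and gates $j$, define

$$S_i=\mathrm{step}(2\lambda x_i),\qquad S_j=\mathrm{step}\Big(12\Big(\sum_hc_{jh}S_h-2\lambda\theta_j+\lambda\Big)\Big),$$

$$T_i=\mathrm{sp}(4\lambda x_i+4\lambda)-2\,\mathrm{sp}(4\lambda x_i)+\mathrm{sp}(4\lambda x_i-4\lambda).$$

Let $S_*$ be the signal of the final gate, and put

$$z_o=12\Big(S_*-\sum_iT_i-\lambda\Big).$$

Every weight has absolute value at least 12, and the path norm is as stated.

Now replace each bias $b$, including that of the output, by $\ln(k/k')$. Here $k'$ is a large power of two, $k_0$ is an integer in $[k'e^b,1.1k'e^b]$, and $k$ is a uniform integer in $[k_0,1.1k_0]$. Each bias increases by an amount in $[0,1/4]$. Polynomially many bits for $k'$ ensure that every $k_0\ge e^\lambda$, and that Lemma 5 gives regularity with probability $1-2^{-d}$.

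A unit whose unperturbed argument is $z$ outputs a value in $[\max(0,z),\max(0,z)+1)$. Hence every step lies in $(-1,2\lambda+1)$. It is within 1 of $0$ for $z\le-\lambda$, and within 1 of $2\lambda$ for $z\ge\lambda$. Also, $T_i$ is within 2 of $4\lambda\max(0,1-|x_i|)$. We consider two cases.

*Case 1: some $|x_i|<1/2$.* Then $\sum_iT_i\ge2\lambda-2d$, so $z_o/12\le2d+2-\lambda<0$. The simulator answers that the instance is negative.

*Case 2: all $|x_i|\ge1/2$.* By induction, each signal is within 1 of $2\lambda$ times the corresponding Boolean value. Indeed, the argument of a gate's step has the correct sign and has absolute value at least $12\lambda-12\mu\ge2\lambda+1$. On $\{\pm1\}^d$, it follows that $z_o/12$ is within $2d+2$ of $\lambda(2\Phi(a(x))-1)$. This proves agreement with $\Phi$ and the margin.

Let $\eta_1,\eta_2$ be the perturbations of the two units in $S_*$. Their arguments have absolute value at least $\lambda$, so

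$$\big|S_*-(2\lambda+\eta_1-\eta_2)\,\Phi(a(x))\big|\le e^{-\lambda}.$$

Let $\tilde z$ be the result of substituting this approximation into $z_o$. It depends only on $x$, the bit $\Phi(a(x))$, and the biases in $S_*$, the $T_i$ and the output. The distribution of those biases does not depend on $\Phi$, so the simulator can sample them. It queries the bit, computes $\tilde z$ within $e^{-\lambda}$, and answers according to the sign.

An answer can be wrong only if $|\tilde z|\le13e^{-\lambda}$. For a fixed instance and bit, this has probability $O(e^{-\lambda})$ over the output bias. There are at most $2^{4pd}$ instances of precision $p$, and a union bound completes the proof. □

**Theorem 10** *Let $p=p(d)\ge1$ be a polynomial. In each statement below, the family consists of steep regular networks of constant depth, polynomial bit complexity and path norm $p\,d^{O(1)}$. The depth and the exponent do not depend on $p$. Starting pairs are taken from $\{\pm1\}^d$, and Theorem 8 learns the family exactly in polynomial time.*

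1. *There is a family on which any learner with MQs of precision $p$ needs $\Omega(2^d)$ queries to classify all of $\{\pm1\}^d$ correctly with probability $1/2$.*
2. *Suppose pseudorandom functions exist in $\mathsf{TC}^0$. Then there is a family on which no polynomial-time learner with MQs of precision $p$ achieves accuracy $1/2+1/\mathrm{poly}(d)$ with probability $2/3$ under the uniform distribution on $\{\pm1\}^d$. This holds even with random examples and arbitrary polynomial-time hypotheses.*

**Proof:** In both cases we take the regular networks produced by Lemma 9.

For the first statement, let $\Phi$ accept the all-ones string and one hidden string, chosen uniformly among the strings that are not constant. This circuit has depth two and $\mu=O(d)$. The starting pair is $\pm(1,\dots,1)$. A learner making $q$ Boolean queries identifies the hidden string with probability at most $(q+1)/(2^d-2)$. By the simulation, the same bound holds for MQs of precision $p$, up to an additive $O(2^{-d})$.

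For the second, let $\Phi$ be the pseudorandom function with its key fixed. Given a Boolean oracle, draw examples until both labels have appeared. With overwhelming probability this takes at most $d$ draws, for a random or a pseudorandom oracle. Run the learner through the simulator, stopping at its time bound, and test its hypothesis on polynomially many fresh points. With a pseudorandom oracle, the test detects an advantage with probability at least $2/3-o(1)$. With a random oracle, the fresh labels are independent of the hypothesis, so it does so with probability $o(1)$. This contradicts pseudorandomness. □

Taking $p$ to be a large power of $d$ gives $p\ge\Lambda^{1-\gamma}$, as claimed in Section 1.3. If ReLU replaces softplus and the biases are left unperturbed, the simulation in Lemma 9 is exact at every precision. On these targets, the learner of Theorem 8 is thus reading the exponentially small tails of the activation.

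We do not know whether Theorem 8 extends to non-integer weights, or to all small integer weights. The identity $\ln(e^a+e^b)=a+\mathrm{sp}(b-a)$ lets networks with small weights compute logarithms of subtraction-free arithmetic formulas. The second extension would therefore have to address the reconstruction of such formulas with generic coefficients.

## Appendix A: Regularity from Logarithmically Many Random Bits

We prove the second case of Lemma 5, working over $\mathbf C$. A nonconstant rational function $M=P/Q$, in lowest terms and of degree $\delta$, is *composite* if $M=R(h)$ for some $h\in\mathbf C(U)$ and some univariate rational function $R$ of degree at least two. We use two known facts about a noncomposite $M$.

- The polynomial $Q+BP$ is irreducible for all but $O(\delta^2)$ values $B\in\mathbf C$ [Bod08].
- Every rational function algebraically dependent on $M$ lies in $\mathbf C(M)$. This follows from Lüroth's theorem in several variables [Sch00].

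Expose the biases in topological order. Let $\mathcal S$ consist of the $2d$ variables and the polynomials $g_u$ of the exposed hidden units. Let $\Gamma$ be the multiplicative group generated by $\mathcal S$ and $\mathbf C^*$. We maintain two invariants.

**Invariant 1:** The members of $\mathcal S$ are irreducible over $\mathbf C$ and pairwise non-proportional.

**Invariant 2:** If $h$ is nonconstant and both $h$ and $1-h$ lie in $\Gamma$, then for some exposed $u$,

$$h\in\{-Z_u,\ -1/Z_u,\ Y_u,\ 1/Y_u,\ Z_u/Y_u,\ Y_u/Z_u\}.$$

These six functions are permuted by $h\mapsto1/h$ and $h\mapsto1-h$. Both invariants hold initially, when $\Gamma$ consists of monomials.

Let $v$ be the next node, and write $M=Z_v/B_v=P/Q\in\Gamma$. By Lemma 2, the functions $Y$ exposed so far are multiplicatively independent modulo constants. Since the matrix in that lemma has unit diagonal and the entries of $w_v$ have no common divisor, $M$ is not a proper power in $\Gamma$.

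**Claim 11** *Let $\zeta\in\mathbf C^*$. Then $M-\zeta\notin\Gamma$. If $u$ is exposed and $Z_u-\zeta\in\Gamma$, then $\zeta=-1$.*

**Proof:** If $M-\zeta\in\Gamma$, apply Invariant 2 to $M/\zeta$. It puts $w_v$ in $\mathrm{span}(w_u,\mathbf 1_u)$ for an exposed $u$, which is impossible for reduced weights. The same argument shows that $Z_u/\zeta$ can only be one of the six functions of $u$ itself. Of these, only $-Z_u$ is proportional to $Z_u$. □

**Claim 12** *The function $M$ is not composite.*

**Proof:** Suppose $M=R(h)$ with $\deg R\ge2$. If $\zeta$ is a zero or pole of $R$, then every component of the fibre $h=\zeta$ is a zero or pole of $M$, and so is defined by a member of $\mathcal S$. We are free to change $h$ by a Möbius transformation.

If $R$ has only one zero and one pole, move them to $0$ and $\infty$. Then $h\in\Gamma$ and $M$ is a proper power in $\Gamma$, a contradiction.

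Otherwise, move three of the zeros and poles to $0,1,\infty$. Then $h$ and $1-h$ lie in $\Gamma$, so Invariant 2 gives $M=R_1(Z_u)$ for an exposed $u$ and a rational function $R_1$. By Claim 11, the zeros and poles of $R_1$ lie in $\{0,-1,\infty\}$. Thus $M$ is proportional to $Z_u^iY_u^j$ for some integers $i,j$. This is again impossible for reduced weights. □

Call $B\in\mathbf C^*$ *good* if $g_B=Q+BP$ is irreducible and not proportional to a member of $\mathcal S$. By Claim 12, all but $O(\Lambda^2)+|\mathcal S|$ values are good. A good value of $B_v$ preserves Invariant 1. At the output, which is exposed last, we need only that $-B_o$ is good. Let $H_B$ be the hypersurface $g_B=0$.

**Claim 13** *For all but $\mathrm{poly}(d,s,\Lambda)$ good values $B$, every $h\in\Gamma$ that is constant on $H_B$ lies in $\mathbf C(M)$.*

**Proof:** Let $D$ be the product of the members of $\mathcal S$, so that $\deg D\le2d+s\Lambda$. For $a\in\mathbf C^{\mathcal S}$, put

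$$\omega_a=\sum_{\pi\in\mathcal S}a_\pi\frac{d\pi}{\pi},\qquad \Theta_a=D^2\,\omega_a\wedge\frac{dM}{M}.$$

The coefficients of $\Theta_a$ are polynomials of degree less than $2\deg D$. Let $K$ be the subspace of vectors $a$ with $\Theta_a=0$. Let $K_B\supseteq K$ be the subspace for which $g_B$ divides every coefficient of $\Theta_a$. On $H_B$ we have $dM=dg_B/(BQ)$. So $a\in K_B$ exactly when $\omega_a$ restricts to zero on $H_B$.

We first show that $K_B$ is spanned by integer vectors. Write $a\in K_B$ as $\sum_j\lambda_ja^{(j)}$, where the $a^{(j)}$ are integer vectors and the $\lambda_j$ are linearly independent over $\mathbf Q$. All residues of $\omega_a$ on a smooth projective model of $H_B$ vanish. Therefore each function $\prod_\pi\pi^{a^{(j)}_\pi}$ has neither zeros nor poles there, and is constant. Hence $a^{(j)}\in K_B$.

There are only countably many such subspaces, so one of them equals $K_B$ for infinitely many good $B$. A nonzero polynomial has only finitely many divisors $g_B$. That subspace must therefore be $K$.

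Now make a generic linear change of variables. Then $g_B$ has full degree in the first variable for all but at most one $B$, and its leading coefficient is an affine function of $B$ alone. Pseudo-division by $g_B$ expresses $K_B$ as the kernel of a matrix with $|\mathcal S|$ columns. Its entries are polynomials in $B$ of degree at most $2\deg D$. The matrix has rank $|\mathcal S|-\dim K$ for infinitely many $B$. A nonzero minor of that size shows that $K_B=K$ for all but $2|\mathcal S|\deg D+1$ good values.

For such a value, let $h\in\Gamma$ be constant on $H_B$. Its exponent vector lies in $K_B=K$, so $dh\wedge dM=0$. Thus $h$ is algebraically dependent on $M$, and Claim 12 gives $h\in\mathbf C(M)$. □

It remains to preserve Invariant 2 when $v$ is hidden and $B=B_v$ avoids all these exceptional values. Let $h$ be nonconstant, with $h$ and $1-h$ in the group generated by $\Gamma$ and $g_v$. If $g_v$ occurs in neither, the old invariant applies.

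Otherwise, $g_v$ occurs in exactly one of the fibres of $h$ over $0$, $1$ and $\infty$. Using $h\mapsto1/h$ and $h\mapsto1-h$, we may assume that it is the fibre over 1. Then $h\in\Gamma$ and $h=1$ on $H_B$. Claim 13 gives $h=R(M)$. By Claim 11, $R$ has no zeros or poles except $0$ and $\infty$, so $h$ is proportional to $M^j$ for some $j\ne0$.

The numerator of $1-h$ is then a product of $|j|$ distinct fibres of $M$ over points of $\mathbf C^*$. By Claim 11, each has an irreducible factor outside $\mathcal S$, and that factor can only be $g_v$. Distinct fibres are coprime, so $|j|=1$. Since $h=1$ where $Z_v=-1$, we get $h=(-Z_v)^{\pm1}$, as required.

At each node we have excluded only $\mathrm{poly}(d,s,\Lambda)$ values of $B_v$. The total probability of failure is therefore at most $\mathrm{poly}(d,s,\Lambda)/N\le\varepsilon$. This completes the proof of Lemma 5. □
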